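# A short proof of the convergence rate of Bayesian tensor regression with multiway shrinkage priors

Claude

*Autonomous unpublished manuscript*

**Abstract**

This article gives an elementary proof of Guhaniyogi's theorem on the in-sample predictive accuracy of Bayesian low rank tensor regression under a multiway shrinkage prior. An orthogonal projection and Jensen's inequality replace the tests, sieves, entropy estimates and prior tail bounds of the original argument. The posterior risk is shown to be $O\{\ln(n)/n\}$, uniformly over the design and the true coefficient, and the original restriction on the hyperparameters is removed. A separate example shows that this order is exact. Hence the factor $o\{\ln(n)^d\}$ in the original statement is valid for every $d>1$ and for no $d\le 1$.

*Keywords:* Jensen's inequality, Multiway shrinkage prior, PARAFAC decomposition, Posterior convergence rate

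## 1. Introduction

Brain images and connectivity matrices are typical examples of predictors that come as arrays. To regress a scalar response on such a predictor, Guhaniyogi, Qamar and Dunson [4] write the coefficient as a sum of $R$ rank one tensors. They give the margins of these tensors the multiway Dirichlet generalized double Pareto (M-DGDP) prior. Theorem 2 of Guhaniyogi [3] states that the resulting posterior has a nearly parametric in-sample risk when the tensor dimensions are bounded. It requires neither an eigenvalue condition on the design nor knowledge of the true rank.

The proof in [3] follows van der Vaart and van Zanten [11] and Suzuki [10]. It builds sieves, bounds their entropy and the prior mass of their complements, constructs tests, and integrates four error terms over the radius. It also estimates a small ball probability by integrating out the levels of the prior one at a time. Arguments that use prior mass alone are known for exponential weights [2, 7] and fractional posteriors [1]. Those results raise the likelihood to a power smaller than one, so they do not cover the posterior studied in [3].

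The proof given here works with the ordinary posterior and rests on two observations. First, the posterior depends on the noise only through its projection on a space of bounded dimension. After this projection, Jensen's inequality bounds the risk in terms of the prior mass of a single ball. Second, a lower bound on that mass needs no integration over the hierarchy, because on a cube the prior density of the margins is bounded below and the PARAFAC map is Lipschitz.

The statement in [3] needs one correction. Its bound is $AH_n/n$ with $H_n=o\{\ln(n)^d\}$ "for any $d$". We prove the bound with $H_n=1+\ln(n)$, which covers every $d>1$ and gives the rate announced in the introduction of [3]. We also show that the assertion is false for $d\le1$, even for a fixed true tensor and a single sequence of predictors. The theorem is therefore obtained for every $d$ for which it holds. The counterexample plays no part in the proof of the upper bound.

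The use of Jensen's inequality is borrowed from the theory of normal location mixtures. Jiang and Zhang [5] bound a posterior second moment by the logarithm of the reciprocal marginal density in this way, and Saha and Guntuboyina [9] give a multivariate version. Polyanskiy and Wu [8, Proposition 2] combine a similar moment bound with the prior mass of a ball. Our contribution is to show that this device suffices for the theorem of [3], and to prove the matching lower bound. None of the proofs below relies on a result from these papers.

## 2. Problem setting

### 2.1. Notations and definitions

For tensors in $\mathbb R^{p_1\times\cdots\times p_D}$, let $\langle\cdot,\cdot\rangle$ be the entrywise inner product and $\|\cdot\|_2$ the associated norm. The same notation is used for vectors, and $\|\cdot\|_\infty$ is the largest absolute entry. Put $q=R(p_1+\cdots+p_D)$. We collect the margins $\beta_j^{(r)}\in\mathbb R^{p_j}$, for $j\le D$ and $r\le R$, in one vector $\beta\in\mathbb R^q$. The PARAFAC map is

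$$
T(\beta)=\sum_{r=1}^R\beta_1^{(r)}\circ\cdots\circ\beta_D^{(r)},\qquad\text{that is,}\qquad T(\beta)_{i_1,\ldots,i_D}=\sum_{r=1}^R\prod_{j=1}^D\beta^{(r)}_{ji_j}.
$$

### 2.2. Tensor regression

The predictors $X_1,\ldots,X_n$ are fixed tensors, and the responses are

$$
y_i=\langle X_i,B_n^0\rangle+\epsilon_i,\qquad \epsilon=(\epsilon_1,\ldots,\epsilon_n)^\top\sim\mathcal N(0,I_n).
$$

As in [3], the error variance is known and equal to one. The true coefficient may depend on $n$. It has the form

$$
B_n^0=\sum_{r=1}^{R_0}\beta_1^{0(r)}\circ\cdots\circ\beta_D^{0(r)}
$$

for an unknown $R_0\le R$. We write $\tilde\beta^0_{jk}=(\beta_{jk}^{0(1)},\ldots,\beta_{jk}^{0(R_0)})^\top$.

### 2.3. Prior and posterior distributions of $B_n$

The M-DGDP prior $\pi$ has fixed positive hyperparameters. One first draws, independently,

$$
\tau\sim\mathrm{Gamma}(a_\tau,b_\tau),\quad(\phi_1,\ldots,\phi_R)\sim\mathrm{Dirichlet}(\alpha_1,\ldots,\alpha_R),\quad\lambda_{jr}\sim\mathrm{Gamma}(a_\lambda,b_\lambda).
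$$

Given these variables, and independently over $(j,r,k)$, one draws $w_{jr,k}$ from the exponential distribution with rate $\lambda_{jr}^2/2$, and then

$$
\beta_{jk}^{(r)}\sim\mathcal N(0,\phi_r\tau w_{jr,k}).\tag{1}
$$

The fitted coefficient is $B_n=T(\beta)$. Its posterior distribution is

$$
\Pi_n(dB_n)\propto\exp\Big\{-\frac12\sum_{i=1}^n(y_i-\langle X_i,B_n\rangle)^2\Big\}\,\pi(dB_n).
$$

### 2.4. Convergence rate analysis

Let $\|B\|_n^2=n^{-1}\sum_{i=1}^n\langle X_i,B\rangle^2$. The in-sample risk and the prior concentration are

$$
\mathcal R_n=\mathrm E_{B_n^0}\int\|B_n-B_n^0\|_n^2\,\Pi_n(dB_n),\qquad\mathcal E(\delta)=-\ln\pi(\|B_n-B_n^0\|_n<\delta).
$$

We use the first three assumptions of [3, Theorem 2]:

(i) $\|X_i\|_2\le1$ for all $i$;

(ii) $\|\tilde\beta^0_{jk}\|_2<M$ for all $j$ and $k$;

(iii) $p_j<L$ for all $j$.

The fourth assumption there, $a_\lambda>q$, is not needed. The upper bound uses only the following property of the prior.

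**Lemma 1.** *Under (i)–(iii), there is a constant $C$, depending only on $D,L,M,R$ and the hyperparameters, such that $\mathcal E(\delta)\le q\ln(1/\delta)+C$ for all $\delta\in(0,1]$.*

### 2.5. Analysis of the in-sample predictive accuracy

**Theorem 2.** *Under (i)–(iii), for every $n\ge1$,*

$$
\mathcal R_n\le\frac{2R(p_1+\cdots+p_D)\ln(n)+A_0}{n},
$$

*where $A_0$ depends only on $D,L,M,R$ and the hyperparameters. In particular, $\mathcal R_n\le AH_n/n$ with $A=\max(2RDL,A_0)$ and $H_n=1+\ln(n)$, and $H_n=o\{\ln(n)^d\}$ for every $d>1$.*

By convexity, the posterior mean satisfies the same risk bound. The next result shows that no smaller order of $H_n$ is possible.

**Proposition 3.** *Let $D\ge2$ and $p_1\ge R+2$, and let the hyperparameters be arbitrary. There are a rank one tensor $B^0$, satisfying (ii) with $M=2$, and a sequence $X_1,X_2,\ldots$ satisfying (i), such that for $B_n^0=B^0$,*

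$$
\liminf_{n\to\infty}\frac{n\mathcal R_n}{\ln(n)}\ge\frac1{4(R+2)}.
$$

With $R\ge2$ and $a_\lambda>q$, this example meets every assumption of [3]. It rules out $H_n=o\{\ln(n)^d\}$ for $d\le1$, even if $A$ may depend on the true tensor and the sequence of predictors. Here $A$ is understood to be bounded in $n$, since the statement in [3] would otherwise assert no rate.

The discrepancy can be traced to the bound $1/\Delta\le1+D(M+1)^D+\delta$, used with $\delta=\epsilon_ns$ after Eq. (11) of [3]. The equation defining $\Delta$, which is Eq. (4) there, forces $\Delta^D\le\delta$. That bound therefore fails for small $\delta$.

## 3. Discussion

The proof of Theorem 2 uses little of the model. The errors need only be centered and uncorrelated, with variances at most one. The parametrization need only be Lipschitz on cubes, with a prior density that is bounded below on cubes. In particular, the proof applies to the Tucker decomposition, an extension proposed in [3]. It suffices that the true tensor have a bounded core and bounded factors of the fitted sizes, and that the fitted entries have a normal scale mixture prior as in (1). Then $q$ is the total number of these entries.

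The constant $A_0$ contains the rank of the design, which can be as large as $p_1\cdots p_D$. This is harmless under (iii). For rapidly growing dimensions, entropy arguments such as that of [10], which treats a different prior, can give better bounds. The design in Proposition 3 is increasingly ill conditioned, and we do not address whether the logarithm can be removed under additional assumptions on the design.

## Appendix

**Proof of Lemma 1.** Append $R-R_0$ zero components to the true decomposition. By (ii), $B_n^0=T(\beta^0)$ for some $\beta^0\in[-M,M]^q$. Let $Q=[-M-1,M+1]^q$. Since $T$ is polynomial, there is $K\ge1$ such that

$$
\|T(\beta)-T(\beta')\|_2\le K\|\beta-\beta'\|_\infty\qquad\text{for all }\beta,\beta'\in Q.
$$

By (1), the prior density of $\beta$ is a mixture of products of centered normal densities. It is therefore positive, and nonincreasing in the absolute value of each coordinate. So on $Q$ it is at least its value $c>0$ at a corner of $Q$.

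By (i) and the Cauchy–Schwarz inequality, $\|\cdot\|_n\le\|\cdot\|_2$. Hence, for $\delta\in(0,1]$,

$$
\pi(\|B_n-B_n^0\|_n<\delta)\ge\pi(\|\beta-\beta^0\|_\infty<\delta/K)\ge c\,(2\delta/K)^q.
$$

Take logarithms, and let $C$ be the maximum of $q\ln(K/2)-\ln c$ over the finitely many $(p_1,\ldots,p_D)$ allowed by (iii). □

The next lemma turns prior concentration into a risk bound.

**Lemma 4.** *Let $\rho$ be the dimension of the span of $X_1,\ldots,X_n$. For every prior probability distribution $\pi$ and every $\delta>0$,*

$$
n\mathcal R_n\le4\mathcal E(\delta)+4n\delta^2+6\rho.
$$

**Proof.** The vector $\theta=(\langle X_i,B_n-B_n^0\rangle)_{i\le n}$ lies in the range $V$ of the linear map $B\mapsto(\langle X_i,B\rangle)_{i\le n}$, and $\dim V=\rho$. Let $\xi$ be the orthogonal projection of $\epsilon$ on $V$, so that $\mathrm E\|\xi\|_2^2=\rho$. The residual sum of squares is

$$
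\|\epsilon-\theta\|_2^2=\|\epsilon-\xi\|_2^2+\|\theta-\xi\|_2^2,
$$

and the first term on the right does not involve $B_n$. Thus

$$
d\Pi_n=Z^{-1}e^{-h}\,d\pi,\qquad h=\tfrac12\|\theta-\xi\|_2^2,\qquad Z=\int e^{-h}\,d\pi.\tag{2}
$$

On the ball $\|B_n-B_n^0\|_n<\delta$ we have $h\le\|\theta\|_2^2+\|\xi\|_2^2\le n\delta^2+\|\xi\|_2^2$. Applying Jensen's inequality, and then restricting the integral defining $Z$ to this ball, we get

$$
\int h\,d\Pi_n\le\ln\int e^h\,d\Pi_n=-\ln Z\le\mathcal E(\delta)+n\delta^2+\|\xi\|_2^2.
$$

Finally, $n\|B_n-B_n^0\|_n^2=\|\theta\|_2^2\le4h+2\|\xi\|_2^2$. Integrate this inequality against $\Pi_n$ and take expectations. □

**Proof of Theorem 2.** Take $\delta=n^{-1/2}$ in Lemmas 1 and 4. Since $\rho\le p_1\cdots p_D\le L^D$,

$$
n\mathcal R_n\le2q\ln(n)+4C+4+6L^D.\qquad\square
$$

The remaining argument concerns only the sharpness of the theorem.

**Proof of Proposition 3.** Put $m=R+2$. For $k\le m$, let $U_k$ be the tensor with entry one in cell $(k,1,\ldots,1)$ and zeros elsewhere. Take $B^0=U_m$, whose margins are standard basis vectors, and

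$$
X_i=\begin{cases}U_k&\text{if }i\equiv k\pmod m\text{ with }1\le k<m,\\ i^{-1/2}\,U_m&\text{if }m\text{ divides }i.\end{cases}
$$

The likelihood involves only the entries

$$
b_k=\langle U_k,B_n\rangle=\sum_{r=1}^R\beta_{1k}^{(r)}\prod_{j=2}^D\beta_{j1}^{(r)},\qquad k\in\{1,\ldots,m\}.\tag{3}
$$

We show that the posterior concentrates on $|b_m|<1/2$, although the true value of $b_m$ is one.

Let $n\ge m$. For $k<m$, let $n_k$ be the number of $i\le n$ with $i\equiv k\pmod m$, so that $n/(2m)\le n_k$ and $\sum_{k<m}n_k\le n$. Put

$$
s_n=\sum_{i\le n,\ m\mid i}\frac1i=\frac{\ln(n)}m+O(1).
$$

We use the notation of (2). The $m$ vectors $(\langle X_i,U_k\rangle)_{i\le n}$ have disjoint supports and span $V$. In the orthonormal basis obtained by normalizing them,

$$
\theta=\big(n_1^{1/2}b_1,\ldots,n_{m-1}^{1/2}b_{m-1},\ s_n^{1/2}(b_m-1)\big),\qquad\xi\sim\mathcal N(0,I_m).\tag{4}
$$

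Below, $c_1,c_2,c_3$ are positive constants that depend neither on $n$ nor on the errors.

*a) Bounding the denominator.* Consider the event that $\|\beta\|_\infty\le1$ and $|\beta_{21}^{(r)}|\le n^{-1/2}/R$ for all $r\le R$. The prior density is bounded below on $[-1,1]^q$, as in the proof of Lemma 1, so this event has prior probability at least $c_1n^{-R/2}$. On it, (3) gives $|b_k|\le n^{-1/2}$ for all $k$. Then (4) gives

$$
\|\theta\|_2^2\le1+s_n(1+n^{-1/2})^2=\frac{\ln(n)}m+O(1).
$$

Since $h\le\|\theta\|_2^2+\|\xi\|_2^2$, it follows that

$$
Z\ge c_2\,n^{-R/2-1/m}\exp(-\|\xi\|_2^2).\tag{5}
$$

*b) Bounding the numerator.* Under the prior, condition on the $\sigma$-field $\mathcal G$ generated by $\tau$, the $\phi_r$, the $\lambda_{jr}$ and the margins with $j\ge2$. A centered normal variable with an exponentially distributed variance is double exponential. So, given $\mathcal G$,

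$$
\beta_{1k}^{(r)}=(\phi_r\tau)^{1/2}\lambda_{1r}^{-1}\eta_{rk},
$$

where the $\eta_{rk}$ are independent with density $e^{-|x|}/2$. By (3), $b_k=\sum_r\kappa_r\eta_{rk}$, with $\mathcal G$-measurable coefficients $\kappa_r$ that do not depend on $k$. Let $\kappa=\max_r|\kappa_r|$, which is positive almost surely.

Given $\mathcal G$, the variables $b_1,\ldots,b_m$ are independent. Each has density at most $1/(2\kappa)$, because convolution with a probability distribution does not increase the supremum of a density. As $\int e^{-x^2/2}dx<3$, for $k<m$ and fixed $\xi$ we obtain

$$
\mathrm E_\pi\big[\exp\{-(n_k^{1/2}b_k-\xi_k)^2/2\}\mid\mathcal G\big]\le\frac{3}{2\kappa\,n_k^{1/2}}.
$$

Markov's inequality for the moment of order $m-1$ gives

$$
\pi(|b_m|\ge1/2\mid\mathcal G)\le(2\kappa)^{m-1}\mu,\qquad\mu=\mathrm E\Big\{\Big(\sum_{r=1}^R|\eta_{rm}|\Big)^{m-1}\Big\}<\infty,
$$

where $\mu$ depends only on $R$. Now drop the last squared coordinate from $h$ and multiply these $m$ bounds. The powers of $2\kappa$ cancel, so averaging over $\mathcal G$ yields

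$$
\int_{\{|b_m|\ge1/2\}}e^{-h}\,d\pi\le\mu\prod_{k<m}\frac3{n_k^{1/2}}\le c_3\,n^{-(R+1)/2}.\tag{6}
$$

*c) Bounding the risk.* By (2), (5) and (6),

$$
\Pi_n(|b_m|\ge1/2)\le(c_3/c_2)\,n^{1/m-1/2}\exp(\|\xi\|_2^2).
$$

The right-hand side tends to zero in probability, because $m\ge3$ and $\|\xi\|_2^2$ has the $\chi^2_m$ distribution for every $n\ge m$. By bounded convergence, $\mathrm E_{B^0}\Pi_n(|b_m|<1/2)\to1$. When $|b_m|<1/2$, (4) gives $\|\theta\|_2^2\ge s_n/4$. Therefore

$$
n\mathcal R_n\ge\frac{s_n}4\,\mathrm E_{B^0}\Pi_n(|b_m|<1/2)=\{1+o(1)\}\frac{\ln(n)}{4(R+2)}.\qquad\square
$$

## References

[1] A. Bhattacharya, D. Pati, Y. Yang, Bayesian fractional posteriors, Ann. Statist. 47 (2019) 39–66.

[2] A.S. Dalalyan, A.B. Tsybakov, Aggregation by exponential weighting, sharp PAC-Bayesian bounds and sparsity, Machine Learning 72 (2008) 39–61.

[3] R. Guhaniyogi, Convergence rate of Bayesian supervised tensor modeling with multiway shrinkage priors, J. Multivariate Anal. 160 (2017) 157–168.

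[4] R. Guhaniyogi, S. Qamar, D.B. Dunson, Bayesian tensor regression, J. Machine Learning Res. 18 (79) (2017) 1–31.

[5] W. Jiang, C.-H. Zhang, General maximum likelihood empirical Bayes estimation of normal means, Ann. Statist. 37 (2009) 1647–1684.

[6] H. Leeb, B.M. Pötscher, Sparse estimators and the oracle property, or the return of Hodges' estimator, J. Econometrics 142 (2008) 201–211. (Background for Proposition 3, which exploits the same phenomenon: strong shrinkage towards zero inflates the risk at small nonzero signals.)

[7] G. Leung, A.R. Barron, Information theory and mixing least-squares regressions, IEEE Trans. Inform. Theory 52 (2006) 3396–3410.

[8] Y. Polyanskiy, Y. Wu, Wasserstein continuity of entropy and outer bounds for interference channels, IEEE Trans. Inform. Theory 62 (2016) 3992–4002.

[9] S. Saha, A. Guntuboyina, On the nonparametric maximum likelihood estimator for Gaussian location mixture densities with application to Gaussian denoising, Ann. Statist. 48 (2020) 738–762.

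[10] T. Suzuki, Convergence rate of Bayesian tensor estimator and its minimax optimality, Proceedings of the 32nd International Conference on Machine Learning (2015) 1273–1282.

[11] A.W. van der Vaart, H. van Zanten, Information rates of nonparametric Gaussian process methods, J. Machine Learning Res. 12 (2011) 2095–2119.
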